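# Optimality Conditions of Fixed Order for Degenerate Semialgebraic Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Every closed semialgebraic feasible set is shown to have an equivalent description for which a multiplier rule holds at all local minimizers of all $C^2$ objective functions, with no constraint qualification. The description is one polynomial inequality, of degree at most two in the original variables and of degree four in auxiliary ones, imposed for all values of the latter. The rule has the $p$-factor form with $p=5$. If the set is also convex, the problem is reduced to one with a single regular quartic constraint, whose fourth-order critical points give stationary points of the original problem. In both results, four cannot in general be replaced by a smaller number. The proofs rest on a representation theorem: every closed convex semialgebraic cone is the image of a Euclidean space under a mapping whose components are quartic forms.

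This work concerns problems of the form

$$\underset{x\in S}{\text{minimize}}\ f(x), \tag{1}$$

where $f$ is sufficiently smooth and $S\subset\mathbb R^n$ is a nonempty closed semialgebraic set, for example $S=\{x\mid g(x)\le 0\}$ with polynomial $g$. The constraints may be degenerate in an arbitrary way.

The theory of $p$-regularity [1–3] gives multiplier rules in which gradients are replaced by the vectors $g_i^{(p)}(x^*)[h]^{p-1}$. In [1], Brezhneva and Tret'yakov first rewrite the inequalities in an equivalent form. They then state such a rule under a regularity assumption on the new system, with $p$ depending on the problem. This suggests two questions. Can the constraints be rewritten once, for all points and all objectives, so that no regularity assumption is needed? Can the order be bounded independently of the problem?

We answer both questions affirmatively for semialgebraic sets, allowing auxiliary variables. Part 1 proves the representation theorem for cones, and part 2 derives the multiplier rule. Part 3 gives the regular reformulation for convex sets, and part 4 shows that the number four is sharp. We do not estimate the number of auxiliary variables, and no efficient algorithm is claimed.

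Conditions for degenerate problems in a given description are surveyed in [4]. Changes of description are used in [5] for semidefinite programs, in [6] for sets with smooth branches, and in [7], through resolution of singularities, for sum-of-squares certificates. Quadratic forms do not suffice to represent all convex semialgebraic sets [8], even with projections [9]. Completely positive reformulations [10, 11] intersect a fixed cone with affine constraints, whereas Theorem 1 needs no intersection. Convex polyhedra are known to be rational images of Euclidean spaces [12], and Nash images are characterized in [13]. Part 3 extends the factorization of Burer and Monteiro [14] to all closed convex semialgebraic sets. It uses the framework of Levin, Kileel, and Boumal [15], who ask which sets have parametrizations without spurious critical points. To our knowledge, Theorems 1–4 are new.

## 1. REDUCTION TO REGULAR SYSTEMS AND QUARTIC MAPPINGS

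A mapping is called *quartic* if its components are homogeneous polynomials of degree four. Standard facts about semialgebraic sets are taken from [16].

**Definition 1.** A polynomial mapping $F:\mathbb R^\nu\to\mathbb R^r$ is a *regular system* if its zero set $W$ is compact and $F'(y)$ is surjective for every $y\in W$.

Two operations preserve regularity.

(A) Adjoin variables $\zeta$ and equally many equations $E(y,\zeta)=0$, such that the new zero set is compact, projects onto $W$, and $E'_\zeta$ is invertible on it. The new Jacobian is block triangular, and hence surjective.

(B) Adjoin a variable $\zeta$ with the equation $\zeta=y_iy_j$, and replace a factor $y_iy_j$ of some monomial by $\zeta$. This is operation (A) followed by adding a multiple of the new equation to an old one, which does not change the rank on the zero set.

Repeating (B), we can lower the degrees of all equations to at most two. In the same way, we can make any given polynomial mapping on $W$ the restriction of an affine one.

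**Lemma 1.** *Every compact semialgebraic set is a finite union of sets $\psi(W)$, where $W$ is the zero set of a regular system and $\psi$ is polynomial.*

**Proof.** By the finiteness theorem [16, Theorem 2.7.2], the set is a finite union of compact sets $\{a\mid b_1(a)\ge0,\dots,b_l(a)\ge0\}$ with polynomial $b_i$. Each is a projection of the compact algebraic set $\{(a,\sigma)\mid \sigma_i^2=b_i(a)\text{ for all }i\}$. It therefore suffices to treat a compact irreducible algebraic set $V$, and we use induction on $\dim V$.

By Hironaka's theorem [17], there are a nonsingular real algebraic set $\widetilde V$ and a proper regular mapping $\pi:\widetilde V\to V$ whose image contains all nonsingular points of $V$. Thus $\widetilde V$ is compact. Replacing $\widetilde V$ by the graph of $\pi$, we may assume that $\pi$ is linear. The singular points of $V$ form an algebraic set of smaller dimension, to which the induction hypothesis applies.

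Near any $y_0\in\widetilde V$, the set $\widetilde V$ is the zero set of polynomials $F_1,\dots,F_r$ with independent gradients [16, Section 3.3]. For small $\rho>0$, the sphere of radius $\rho$ about $y_0$ is transversal to $\widetilde V$. Hence

$$F_1(y)=\dots=F_r(y)=0,\qquad \|y-y_0\|^2+\sigma^2=\rho^2$$

is a regular system in $(y,\sigma)$. Its zero set projects onto a neighborhood of $y_0$ in $\widetilde V$, and finitely many such neighborhoods cover $\widetilde V$. ∎

The next construction is a vector-valued version of Fletcher's exact penalty function [18]. The multiplier estimate is made an independent variable. Its error then contributes only at second order, which keeps the degree equal to four.

**Lemma 2.** *Let $K\subset\mathbb R^d$ be a closed convex cone with nonempty interior. Let $W$ be the zero set of a regular system $F$, and let $\psi$ be polynomial with $\psi(W)\subset K$. Then there is a quartic mapping $\Psi$ whose image contains $\psi(W)$ and lies in $K$. For $u\ne0$, the vector $\Psi(u)$ is either an interior point of $K$ or a positive multiple of a point of $\psi(W)$.*

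**Proof.** By (B), assume that $F$ has degree at most two and that $\psi$ is affine, with constant derivative $\psi'$. For $y\in W$, let $\mu(y)$ be the unique $d\times r$ matrix solving

$$\mu\,F'(y)F'(y)^{\mathrm T}=\psi' F'(y)^{\mathrm T}. \tag{2}$$

The function $\mu(\cdot)$ is Lipschitz on $W$. By (2), the matrix $\psi'-\mu(y)F'(y)$ annihilates the normal space $\operatorname{Im}F'(y)^{\mathrm T}$ of $W$ at $y$.

Enlarge the system in three steps. First, adjoin the entries of $\mu$ as variables, with equations (2). Second, lower the degrees of these equations by (B). Third, adjoin a variable $\sigma$ and the equation $\|z\|^2=R^2$, where $z=(y,\mu,\dots,\sigma)$ lists all the variables and $R$ is so large that $\sigma\ne0$ at all solutions.

The result is a regular system $\widetilde F(z)=0$ of degree at most two. Its zero set $\widetilde W$ projects onto $W$, and $\mu=\mu(y)$ on $\widetilde W$. Define

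$$A(z)=\psi(y)-\mu F(y),$$

a mapping of degree at most three. We claim that, for $z$ near $\widetilde W$,

$$\operatorname{dist}(A(z),K)\le C\|\widetilde F(z)\|^2. \tag{3}$$

Let $\varepsilon=\operatorname{dist}(z,\widetilde W)$. Regularity and compactness give $\varepsilon=O(\|\widetilde F(z)\|)$. Let $(\tilde y,\mu(\tilde y),\dots)$ be a point of $\widetilde W$ nearest to $z$, and let $\hat y$ be a point of $W$ nearest to $y$. Then $\|y-\hat y\|\le\varepsilon$ and $\|\hat y-\tilde y\|\le2\varepsilon$, so $\mu-\mu(\hat y)=O(\varepsilon)$. Also,

$$F(y)=F'(\hat y)(y-\hat y)+O(\varepsilon^2).$$

Since $y-\hat y$ is normal to $W$ at $\hat y$, we obtain

$$A(z)=\psi(\hat y)+\big(\psi'-\mu(\hat y)F'(\hat y)\big)(y-\hat y)+O(\varepsilon^2)=\psi(\hat y)+O(\varepsilon^2).$$

This proves (3).

Now put $u=(t,z)$ and introduce the homogeneous polynomial mappings

$$\bar A(u)=t^4A(z/t),\qquad \bar F(u)=t^2\widetilde F(z/t).$$

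One component of $\bar F$ is $\|z\|^2-R^2t^2$, so every nonzero root of $\bar F$ has $t\ne0$. By (3), the inequality

$$\operatorname{dist}(\bar A(u),K)\le C\|\bar F(u)\|^2 \tag{4}$$

holds near the roots of $\bar F$ on the unit sphere. After increasing $C$, it holds on the whole sphere by compactness, and then everywhere by homogeneity.

Choose $c$ such that the ball of radius $C+1$ about $c$ lies in $K$, and set

$$\Psi(u)=\bar A(u)+\|\bar F(u)\|^2c.$$

If $\bar F(u)\ne0$, then (4) gives $\Psi(u)\in K+\operatorname{int}K=\operatorname{int}K$. If $\bar F(u)=0$ and $u\ne0$, then $\Psi(u)=t^4\psi(y)$, where $y\in W$ is the corresponding component of $z/t$. Every $y\in W$ occurs in this way with $t=1$. ∎

**Theorem 1.** *A closed convex cone $K\subset\mathbb R^d$ is semialgebraic if and only if $K=\Psi(\mathbb R^N)$ for some $N$ and some quartic mapping $\Psi$. If such a cone is pointed, $\Psi$ can be chosen with $\Psi(w)\ne0$ for $w\ne0$.*

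**Proof.** Polynomial images are semialgebraic by the Tarski–Seidenberg theorem. For the converse, replace $\mathbb R^d$ by the span of $K$; the case $K=\{0\}$ is trivial.

By Lemma 1, the intersection of $K$ with the unit sphere is a union of sets $\psi_i(W_i)$, $i=1,\dots,l$. Let $\Psi_i$ be given by Lemma 2, and put

$$\Psi(u_1,\dots,u_l)=\Psi_1(u_1)+\dots+\Psi_l(u_l).$$

The image lies in $K$ by convexity. It contains all unit vectors of $K$, so it equals $K$ by homogeneity. If $K$ is pointed, then $\Psi_i(u_i)\ne0$ for $u_i\ne0$ by Lemma 2, and nonzero elements of $K$ cannot sum to zero. ∎

For example, the nonnegative forms of any given degree and number of variables make up one family whose coefficients are quartic in the parameters. Sums of squares make up a family that is quadratic in the parameters, but by Hilbert's theorem they do not exhaust the nonnegative forms in general.

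## 2. OPTIMALITY CONDITIONS IN THE GENERAL DEGENERATE CASE

Using valid polynomial inequalities as multipliers is a standard idea. Theorem 1 allows all those of a given degree to be collected in one constraint $G$. Introduce the Lagrange function

$$L(x,h)=f(x)+G(x,h),$$

in which the vector $h$ plays the role of the multiplier. For convex $S$, a point $x^*\in S$ is called *stationary* if $\langle f'(x^*),x-x^*\rangle\ge0$ for all $x\in S$.

**Theorem 2.** *Let $S$ be a closed semialgebraic set and let $k\ge2$ be even. There is a polynomial $G(x,w)$, of degree at most $k$ in $x$ and a quartic form in $w\in\mathbb R^N$, such that*

$$S=\{x\mid G(x,w)\le0\ \text{ for all }w\in\mathbb R^N\} \tag{5}$$

*and assertions 1 and 2 hold for every $x^*\in S$ and every $f\in C^k(\mathbb R^n)$.*

1. *There is $C$ such that $f(x)\ge f(x^*)-C\|x-x^*\|^k$ for $x\in S$ near $x^*$ if and only if some $h$ satisfies*
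$$G(x^*,h)=0,\qquad L_x^{(j)}(x^*,h)=0,\quad j=1,\dots,k-1. \tag{6}$$
*In particular, (6) holds at every local minimizer of (1).*

2. *Let $q$ be even, $2\le q<k$. There is $\beta>0$ such that $f(x)\ge f(x^*)+\beta\|x-x^*\|^q$ for $x\in S$ near $x^*$ if and only if some $h$ satisfies*
$$G(x^*,h)=0,\qquad L_x^{(j)}(x^*,h)=0\ \ (1\le j<q),\qquad L_x^{(q)}(x^*,h)[\xi]^q>0\ \ (\xi\ne0).$$

*If $S$ is convex, it also has a description (5) with $G$ affine in $x$ and quartic in $w$. For this description and any differentiable $f$, a point $x^*\in S$ is stationary if and only if some $h$ satisfies*

$$G(x^*,h)=0,\qquad f'(x^*)+G'_x(x^*,h)=0. \tag{7}$$

**Proof.** The polynomials of degree at most $k$ that are nonpositive on $S$ form a closed convex semialgebraic cone $K$. Take $\Psi$ from Theorem 1, and let $G(\cdot,w)$ be the polynomial $\Psi(w)$. If $x_0\notin S$, then $\rho^2-\|x-x_0\|^2$ belongs to $K$ for small $\rho>0$ and is positive at $x_0$. This proves (5).

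If $G(x^*,h)=0$, then $f(x)-f(x^*)\ge L(x,h)-L(x^*,h)$ on $S$. Taylor's formula gives the "if" parts of assertions 1 and 2.

Conversely, write $\xi=x-x^*$, and let $T$ be the Taylor polynomial of degree $k-1$ of $f-f(x^*)$ at $x^*$. Put

$$P(x)=\beta\|\xi\|^q-T(x)-C_1\|\xi\|^k,$$

omitting the first term in the case of assertion 1. For large $C_1$, the assumed inequality gives $P\le0$ on $S$ in a neighborhood of $x^*$. Increasing $C_1$ makes $P\le0$ outside this neighborhood as well, because the other terms have degree less than $k$. Hence $P=G(\cdot,h)$ for some $h$. Then $G(x^*,h)=0$ and

$$L(x,h)=f(x^*)+\beta\|\xi\|^q+O(\|\xi\|^k),$$

with the same omission. This gives the required conditions.

For convex $S$, take instead the cone of affine functions nonpositive on $S$. Then (5) follows by separation, and (7) says exactly that $-\langle f'(x^*),x-x^*\rangle$ belongs to this cone. ∎

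Condition (6) cannot be strengthened using only the derivatives of $f$ of order less than $k$. Indeed, if it holds, then $f+C\|x-x^*\|^k$ has the same such derivatives and has a local minimum on $S$ at $x^*$.

The convex case shows that every closed convex semialgebraic set is the preimage of the cone of nonnegative quartic forms under an affine mapping.

For $k=2$, condition (6) is (7), and it can be written in the form used in [1]. Regard $w$ as additional variables and append $G(x,w)\le0$ to the constraints, so that the feasible set is $S\times\mathbb R^N$. Put $z^*=(x^*,0)$ and $\bar h=(0,h)$. Since $h$ maximizes $G(x^*,\cdot)$, we have $G'_w(x^*,h)=0$, and therefore

$$G'(z^*+\alpha\bar h)=\big(\alpha^4G'_x(x^*,h),\,0\big).$$

Thus $G^{(j)}(z^*)[\bar h]^{j-1}=0$ for $j\le4$, and the second equation in (7) becomes

$$f'(z^*)+\tfrac1{24}\,G^{(5)}(z^*)[\bar h]^4=0.$$

This is a $p$-factor rule with $p=5$ and a single nonzero multiplier. Unlike [1, Theorem 3], it is asserted along one suitable direction, which lies in the auxiliary variables.

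**Example 1.** Let

$$S=\{x\in\mathbb R^3\mid x_1^4+x_2^4-x_3^4\le0,\ -x_3\le0\}. \tag{8}$$

Its dual cone is $S^*=\{v\mid v_3\ge(|v_1|^{4/3}+|v_2|^{4/3})^{3/4}\}$. Take

$$G(x,w)=4w_3(w_1^3x_1+w_2^3x_2)-(3w_1^4+3w_2^4+w_3^4)x_3 .$$

Fix $v_i=-4w_3w_i^3$, $i=1,2$. By the inequality of arithmetic and geometric means and continuity, $3w_1^4+3w_2^4+w_3^4$ then takes exactly the values not less than $(|v_1|^{4/3}+|v_2|^{4/3})^{3/4}$. So $-G'_x$ runs through $S^*$, and (5) holds.

The function $f(x)=x_3-x_1$ attains its minimum on $S$ at $x^*=0$, where the Karush–Kuhn–Tucker conditions for (8) fail. Condition (7) holds with $h=(2^{-1/2},0,2^{-1/2})$, since $G'_x(0,h)=(1,0,-1)$.

## 3. REGULAR REFORMULATION IN THE CONVEX CASE

We now remove the degeneracy altogether by parametrizing $S$. The following definition corresponds to the property "$p\Rightarrow1$" of [15].

**Definition 2.** A point $y$ of a smooth manifold $M$ is *$p$-critical* for a function $\theta$ if

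$$\liminf_{s\downarrow0}s^{-p}\big(\theta(y(s))-\theta(y)\big)\ge0$$

for every smooth curve in $M$ with $y(0)=y$. A $C^\infty$ mapping $\varphi$ of $M$ onto a closed convex set $S$ is *exact of order $p$* if, for every differentiable $f$, it maps each $p$-critical point of $f\circ\varphi$ to a stationary point of (1).

Local minimizers are $p$-critical for all $p$. Exactness of order $p$ implies exactness of every higher order.

As in [14], a vanishing block of variables will supply the descent directions. The next lemma forces such a block to exist at every critical point.

**Lemma 3.** *For every closed convex semialgebraic cone $K\neq\{0\}$ there is a quartic mapping $\Phi$ onto $K$ with the following property. Suppose that a linear functional $\ell$ does not vanish identically on $K$ and that $(\ell\circ\Phi)'(y)=0$. Then, for every $a\in K$, there is a curve $y(s)=y+sh_1+s^2h_2$ with*

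$$\Phi(y(s))=\Phi(y)+s^4a+O(s^8). \tag{9}$$

*If $K$ is pointed, $\Phi$ can be chosen with $\Phi(y)\ne0$ for $y\ne0$.*

**Proof.** Assume that $K$ spans $\mathbb R^d$, and take $\Psi:\mathbb R^N\to K$ from Theorem 1. For $b=(z,w,\eta)\in\mathbb R^{3N}$, put

$$B(b)=\Psi(z)+\Psi(w),\qquad \delta(b)=\big(\langle z,\eta\rangle-\|w\|^2\big)^2+\|\eta\|^4 .$$

Both are quartic, and $\delta(b)=0$ exactly when $w=\eta=0$.

For each $\ell$, the rational function $R_\ell=(\ell\circ B)/\delta$ has finitely many critical values on $\{\delta\ne0\}$, by the semialgebraic Sard theorem. These finite sets form a semialgebraic family in $\ell$, so their cardinalities are bounded by a single number $\kappa$ [16].

Let $J=d\kappa+1$. Choose $c\in\operatorname{int}K$, distinct $\tau_1,\dots,\tau_J\in[0,1]$, and $\varepsilon>0$ so small that

$$c_j=c+\varepsilon(\tau_j,\tau_j^2,\dots,\tau_j^d)\in\operatorname{int}K,\qquad j=1,\dots,J.$$

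A nonconstant polynomial of degree at most $d$ takes each value at most $d$ times. Hence every $\ell\ne0$ takes more than $\kappa$ distinct values on the points $c_j$.

For $y=(b_1,\dots,b_J)$, define

$$\Phi(y)=\sum_{j=1}^J\big(B(b_j)+\delta(b_j)c_j\big).$$

Its image is $K$. If $K$ is pointed, then $\Phi$ vanishes only at $y=0$, by the last assertion of Theorem 1.

Suppose that $\ell\ne0$ and $(\ell\circ\Phi)'(y)=0$. Each $b_j$ is then a critical point of the form $\ell\circ B+\ell(c_j)\delta$, and this form vanishes at $b_j$ by Euler's identity. If $\delta(b_j)\ne0$, it follows that

$$R_\ell(b_j)=-\ell(c_j),\qquad R_\ell'(b_j)=0.$$

This cannot hold for all $j$, because $R_\ell$ has at most $\kappa$ critical values. Consequently, $b_j=(z,0,0)$ for some $j$.

Write $a=\Psi(h)$, and vary only this block. If $z=0$, take $b_j(s)=(sh,0,0)$. If $z\ne0$, take

$$b_j(s)=\Big(z,\ sh,\ s^2\frac{\|h\|^2}{\|z\|^2}\,z\Big).$$

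In both cases $B(b_j(s))=B(b_j)+s^4a$ and $\delta(b_j(s))=O(s^8)$, which proves (9). ∎

**Theorem 3.** *Let $S\subset\mathbb R^n$ be a nonempty closed convex semialgebraic set. There are quartic forms $\Phi_0,\dots,\Phi_n$ such that $\Phi_0'\ne0$ on $M=\{y\mid\Phi_0(y)=1\}$, and $\varphi=(\Phi_1,\dots,\Phi_n)$ maps $M$ onto $S$ and is exact of order 4. If $S$ is compact, $M$ can be taken diffeomorphic to a sphere.*

*In particular, for convex differentiable $f$, every 4-critical point of the problem*

$$\text{minimize } f(\varphi(y)),\qquad \Phi_0(y)=1,$$

*is a global minimizer.*

**Proof.** Apply Lemma 3 to the closure $K$ of the cone generated by $\{1\}\times S$, and write $\Phi=(\Phi_0,\varphi)$. The points of $K$ with first coordinate 1 form $\{1\}\times S$, so $\varphi(M)=S$. Euler's identity gives $\langle\Phi_0'(y),y\rangle=4$ on $M$. If $S$ is compact, then $K$ is pointed and $\Phi_0>0$ away from the origin, so $M$ projects radially onto the sphere.

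Let $y\in M$ be 4-critical for $f\circ\varphi$. Put $x^*=\varphi(y)$ and

$$\ell(a_0,a)=\langle f'(x^*),a-a_0x^*\rangle.$$

The derivative of $\ell\circ\Phi$ at $y$ vanishes on the tangent space of $M$, since $y$ is 1-critical. It also vanishes in the radial direction, since $\ell(\Phi(y))=0$. Thus $(\ell\circ\Phi)'(y)=0$.

If $\ell$ vanishes on $K$, then $x^*$ is stationary. Otherwise, for $x\in S$, take the curve (9) with $a=(1,x)$ and normalize it:

$$\hat y(s)=\Phi_0(y(s))^{-1/4}\,y(s)\in M.$$

Then

$$\varphi(\hat y(s))=\frac{x^*+s^4x}{1+s^4}+O(s^8)=x^*+s^4(x-x^*)+O(s^8).$$

Since $y$ is 4-critical, $\langle f'(x^*),x-x^*\rangle\ge0$. Finally, stationary points of a convex function on $S$ are global minimizers. ∎

Convexity cannot simply be dropped. Let a $C^\infty$ mapping $(\varphi_1,\varphi_2)$ parametrize the union of the coordinate axes in $\mathbb R^2$. Since $\varphi_1\varphi_2=0$, one component, say $\varphi_1$, has zero Taylor series at a given preimage of the origin. That preimage is $p$-critical for $f=x_1$ for every $p$, although $f$ decreases linearly along a feasible ray. Nonconvex problems can, however, be treated through their convex hulls.

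**Corollary 1.** *Let $S$ be a nonempty compact semialgebraic set and let $k\geq1$. There are a regular compact hypersurface $M=\{\Phi_0=1\}$, with $\Phi_0$ quartic, and a linear mapping $f\mapsto\Phi_f$ from polynomials of degree at most $k$ to quartic forms, such that $\min_M\Phi_f=\min_Sf$ and every 4-critical point of $\Phi_f$ on $M$ is a global minimizer.*

**Proof.** Apply Theorem 3 to the convex hull of $\{(x^\alpha)_{|\alpha|\le k}\mid x\in S\}$. This set is compact and semialgebraic by Carathéodory's theorem. Each $f$ defines a linear function on it, with minimum value $\min_S f$. ∎

## 4. SHARPNESS OF THE ORDER

A cone is *spectrahedral* if it has the form $\{v\in E\mid H_v\succeq0\}$, where $E$ is a subspace and the symmetric matrix $H_v$ depends linearly on $v$. If $e$ is an interior point of such a cone, then $\operatorname{Ker}H_e\subset\operatorname{Ker}H_v$ for all $v$. Removing this common kernel and applying a congruence, we may assume that $H_e=I$.

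**Theorem 4.**

1. *If a closed convex set has a parametrization that is exact of order 3, then all its normal cones are spectrahedral.*

2. *For a pointed closed convex semialgebraic cone $S\ne\{0\}$, the least order of an exact parametrization is 2 if the dual cone $S^*$ is spectrahedral, and 4 otherwise. For the cone (8), it is 4.*

3. *Let $S$ be the cone (8), and let $G(x,w)=\langle Q(x)w,w\rangle$, where the symmetric matrix $Q(x)$ is of class $C^1$ and $Q(x)\preceq0$ on $S$. Then some linear $f$ with a minimum on $S$ at $0$ admits no vectors $h_1,\dots,h_l$ with*
$$G(0,h_i)=0\ \ (i=1,\dots,l),\qquad f'(0)+\sum_iG_x'(0,h_i)=0.$$

Assertion 3 excludes all descriptions by a $C^1$ matrix inequality and, for diagonal $Q$, all finite systems of $C^1$ inequalities. A nonpositive form of odd degree is zero. So four is the least degree in $w$ for which Theorem 2 holds.

**Proof.** *Assertion 1.* Fix $y\in M$, put $x^*=\varphi(y)$, and let $V$ be the negative of the normal cone at $x^*$. In local coordinates, let $D_v,H_v,C_v$ be the first three derivatives of $\langle v,\varphi\rangle$ at $y$. Expansion along curves shows that $y$ is 3-critical for $\langle v,\varphi\rangle$ if and only if

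$$D_v=0,\qquad H_v\succeq0,\qquad C_v[h]^3=0\ \text{ for all }h\in\operatorname{Ker}H_v. \tag{10}$$

For $v\in V$, the point $y$ is a minimizer, so (10) holds. Conversely, (10) implies $v\in V$ by exactness.

Let $v_1,\dots,v_l\in V$ be a basis of $E=\operatorname{span}V$, and put $e=\sum_i v_i$. Then

$$Z=\operatorname{Ker}H_e=\bigcap_i\operatorname{Ker}H_{v_i}.$$

By linearity, every $v\in E$ has $D_v=0$ and $C_v[h]^3=0$ for $h\in Z$. If also $H_v\succeq0$, then $\operatorname{Ker}H_{v+\varepsilon e}\subset Z$ for $\varepsilon>0$. Hence $v+\varepsilon e$ satisfies (10) and lies in $V$. Since $V$ is closed, $v\in V$. Thus $V=\{v\in E\mid H_v\succeq0\}$.

*Assertion 2.* The cone $S^*$ has nonempty interior. At a preimage $y$ of the origin, $D_v=0$ for $v\in S^*$, and hence for all $v$. So $y$ is 1-critical for every linear objective, and order 1 is impossible. If $S^*$ is not spectrahedral, the least order is 4 by assertion 1 and Theorem 3.

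Suppose that $S^*=\{v\mid H_v\succeq0\}$, with $r\times r$ matrices and $H_e=I$. Let $H^*$ be the adjoint of $v\mapsto H_v$. The cone $\{H^*(X)\mid X\succeq0\}$ is closed, because $\langle e,H^*(X)\rangle=\operatorname{tr}X$. Its dual is $S^*$, so it equals $S$.

Following [14], put $\varphi(U)=H^*(UU^{\mathrm T})$ for $r\times(r+1)$ matrices $U$. For each $U$ there is a unit vector $b$ with $Ub=0$, and then

$$\varphi(U+shb^{\mathrm T})=\varphi(U)+s^2H^*(hh^{\mathrm T}).$$

At a 2-critical point, the vector $v=f'(\varphi(U))$ therefore satisfies $H_v\succeq0$, that is, $v\in S^*$. Scaling $U$ gives $\langle v,\varphi(U)\rangle=0$. These two conditions express stationarity.

For the cone (8), suppose that $S^*=\{v\mid v_3I+v_1A_1+v_2A_2\succeq0\}$. For $s>0$, the largest eigenvalue of $-(sA_1+A_2)$ would then be

$$(1+s^{4/3})^{3/4}=1+\tfrac34s^{4/3}+o(s^{4/3}).$$

By Rellich's theorem [19, Chapter II, §6], the eigenvalues of a real symmetric pencil can be labeled as analytic functions of $s\in\mathbb R$. One of them is the largest for all small $s>0$, which contradicts the fractional exponent. So $S^*$ is not spectrahedral.

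*Assertion 3.* Suppose that the vectors $h_i$ exist for every $f=\langle v,\cdot\rangle$ with $v\in S^*$. The zeros of $G(0,\cdot)$ form the subspace $\operatorname{Ker}Q(0)$. Let $Q_\xi$ be the restriction of the quadratic form $Q'(0)\xi$ to this subspace.

If $\xi\in S$, then $Q(s\xi)\preceq0$ for $s>0$, so $Q_\xi\preceq0$. Conversely, if $Q_\xi\preceq0$, then

$$\langle v,\xi\rangle=-\sum_i\langle Q_\xi h_i,h_i\rangle\ge0\qquad\text{for all }v\in S^*,$$

so $\xi\in S$. Thus $S$ is spectrahedral, and we may write $S=\{x\mid x_3I+x_1A_1+x_2A_2\succeq0\}$.

This is impossible, as observed in [8]. The polynomial $\det(I+x_1A_1+x_2A_2)$ would vanish on the curve $x_1^4+x_2^4=1$, and so would be divisible by the irreducible polynomial $1-x_1^4-x_2^4$. Then $\det(I+x_1A_1)$ would have a nonreal root, although $A_1$ is symmetric. ∎
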